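# Who Must Hear from Whom? Forecasting Correlated Time Series over Directed Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— The inverse correlation weighted error (ICWE) couples the forecasts of multiple time series. We ask what accuracy is possible when each series is forecast at its own station and data travel only along a directed network. For every network, the minimax regret is $O(\log T)$ if the correlation matrix obeys the conditional independences of the network, and linear in $T$ otherwise. For every series–parallel network, we determine the best achievable ratio of the forecasters' loss to the oracle's loss as the value of a semidefinite program. On rooted forests it equals $(\kappa+1)^2/(4\kappa)$, where $\kappa$ is the smallest condition number to which the network can whiten the correlation matrix. The lower bounds hold for all forecasters, with unlimited bandwidth on the links. Separate Bayesian regressions are suboptimal even when there are no links: their ratio is at least $\kappa$.**

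## I. Introduction

Consider $M\ge2$ time series, each forecast at its own station. In round $t$, station $j$ receives an input $x_{j,t}\in\mathbb R^d$ with $\|x_{j,t}\|\le1$, announces $\hat y_{j,t}\in\mathbb R$, and observes $y_{j,t}\in[-1,1]$. An expert $\theta$ in $\Theta=\{(\theta_1,\dots,\theta_M):\|\theta_j\|\le1\}$ predicts $u_{j,t}=x_{j,t}^\top\theta_j$. Given a positive definite matrix $\Gamma$, typically a correlation matrix, put $W=\Gamma^{-1}$ and $\|v\|_W^2=v^\top Wv$. Up to a factor $1/2$, the ICWE losses of Jin and Spanos [1] are

$$\hat L_T=\sum_{t=1}^T\|y_t-\hat y_t\|_W^2,\qquad L_T(\theta)=\sum_{t=1}^T\|y_t-u_t\|_W^2. \tag{1}$$

The **regret** is $\hat L_T-\min_\Theta L_T(\theta)$. Two Bayesian forecasters are compared in [1]: BRIEF-M pools all the series, and BRIEF-S treats each one alone. Pooling does better on the energy data of ten buildings. *What is pooling worth in the worst case, and which stations must hear from which?*

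Let the stations be the vertices of a directed graph. Write $k\preceq j$ if $k=j$ or a path leads from $k$ to $j$, and call $N_j=\{k:k\preceq j\}$ the **view** of $j$. In a **team**, $\hat y_{j,t}$ is any measurable function of the inputs of $N_j$ up to round $t$, the outcomes of $N_j$ before round $t$, and a shared random seed. This covers every protocol on the links. The team may know $\Gamma$, $d$ and $T$. The optimal **competitive ratio** $\rho^*$ is the infimum of the $\rho\ge1$ for which, for every $d$, there are teams with

$$\sup_{\text{data}}\Big(\mathbb E\hat L_T-\rho\min_\Theta L_T(\theta)\Big)\le o(T). \tag{2}$$

The matrices that the network can apply form the algebra $\mathcal A=\{F:F_{jk}=0\text{ unless }k\preceq j\}$, which contains the inverses of its invertible members. Define

$$\kappa^*=\min_{F\in\mathcal A\text{ invertible}}\operatorname{cond}(F\Gamma F^\top),\qquad K(\kappa)=\frac{(\kappa+1)^2}{4\kappa}. \tag{3}$$

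The minimum exists by scaling and compactness. We prove three main results.

1. On every network, regret $O(\log T)$ is achievable if $\kappa^*=1$. Otherwise every team has worst-case regret $\Omega(T)$ (Theorem 3).
2. On every series–parallel network, $\rho^*$ is the value of an explicit semidefinite program (Theorem 4).
3. On every rooted forest, $\rho^*=K(\kappa^*)$ (Theorem 5).

The model behind (1) is Zellner's seemingly unrelated regressions [2]. Kantorovich-type bounds are classical for the efficiency of particular least squares estimators [3], [4]. The matrices with $\kappa^*=1$ form a lattice conditional independence model of Andersson and Perlman [5]. Its likelihood splits into ordinary regressions [5], [6], and the easy direction of Theorem 3 is an online use of that splitting.

In team decision theory [7], Gattami, Bernhardsson and Rantzer [8] solve minimax quadratic problems with known linear measurements by semidefinite programming. Here the regression design is itself adversarial and partly hidden. Competitive ratios under limited model information appear in control design [9]. Work on learning over networks treats a common regressor on a connected graph [10], sums of the agents' own losses [11], or a common label on an acyclic graph [12]. To our knowledge, neither the necessity of the lattice model nor the optimal ratio over all forecasters was known, even for the network with no links.

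Sections II-A and II-B construct the forecaster, and Sections II-C and II-D prove the main results. Section III evaluates BRIEF-S and several networks. Section IV concludes.

## II. Networked Forecasting Methodology

Stations that share some data compute a common forecast from it. Each station then mixes the common forecasts available to it.

For a tuple $v=(v_1,\dots,v_M)$ of vectors in a Euclidean space and an $M\times M$ matrix $B$, we write $(Bv)_j=\sum_kB_{jk}v_k$, $\langle v,v'\rangle=\sum_j\langle v_j,v'_j\rangle$ and $\|v\|_B^2=\langle v,Bv\rangle$.

### A. Forecasting with a Single View

Fix a set $S$ of stations, and suppose a side vector $\phi_t$ with entries in $[-1,1]$ is available before forecasting. For a candidate forecast $p\in[-1,1]^S$, let $\psi_t(p)=(\phi_t,p)\in\mathbb R^n$. For the forecasts $p_s$ actually made, put $\psi_s=\psi_s(p_s)$, $q_{k,s}=y_{k,s}-p_{k,s}$, and

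$$A_t=\mathrm{Id}+\sum_{s\le t}\psi_s\psi_s^\top,\qquad a_{k,t}=\sum_{s\le t}q_{k,s}\psi_s .$$

BRIEF with a standard normal prior would predict the next residual to be $b_k(p)=\psi_t(p)^\top A_{t-1}^{-1}a_{k,t-1}$. We choose a forecast that BRIEF cannot correct:

$$p_t=\operatorname{clip}\big(p_t+b(p_t)\big), \tag{4}$$

where each coordinate is clipped to $[-1,1]$. A solution exists by Brouwer's theorem, and we take the lexicographically smallest. This fixed-point device comes from defensive forecasting and deterministic calibration [13], [14].

**Theorem 1:** For all data, $k\in S$ and $w\in\mathbb R^n$,

$$\Big(\sum_{t\le T}q_{k,t}\,w^\top\psi_t\Big)^2\le4n\ln(1+T)\Big(\|w\|^2+\sum_{t\le T}(w^\top\psi_t)^2\Big). \tag{5}$$

*Proof:* By (4), $b_k(p_t)>0$ forces $p_{k,t}=1$, and $b_k(p_t)<0$ forces $p_{k,t}=-1$. Hence $q_{k,t}b_k(p_t)\le0$. Since $A_t^{-1}\psi_t$ is a positive multiple of $A_{t-1}^{-1}\psi_t$, expanding the square gives

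$$a_{k,t}^\top A_t^{-1}a_{k,t}\le a_{k,t-1}^\top A_{t-1}^{-1}a_{k,t-1}+4\psi_t^\top A_t^{-1}\psi_t .$$

Also $\psi_t^\top A_t^{-1}\psi_t=1-\det A_{t-1}/\det A_t\le\ln(\det A_t/\det A_{t-1})$. Summing gives $a_{k,T}^\top A_T^{-1}a_{k,T}\le4\ln\det A_T\le4n\ln(1+T)$. Now apply Cauchy–Schwarz to $w^\top a_{k,T}$. ∎

### B. Forecasting with Multiple Views

Let $C_j=\{k:k\preceq j\preceq k\}$ be the strongly connected group of $j$, and let $N_j^-=N_j\setminus C_j$. Let $\mathcal S$ consist of the nonempty sets among the $N_j$ and $N_j^-$. The algorithm has real mixing weights $\omega^S_{jk}$, one for each $j$, each $S\in\mathcal S$ with $S\subseteq N_j$, and each $k\in S$.

> **Algorithm 1: Station $j$ in round $t$**
>
> 1. For each $S\in\mathcal S$ with $S\subseteq N_j$, in order of size, compute $p^S_t$ by (4). The side vector lists the current inputs of $S$ and all $p_t^{S'}$ with $S'\in\mathcal S$, $S'\subsetneq S$.
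> 2. Predict $\hat y_{j,t}=p^{N_j}_{j,t}+\sum_{S,k}\omega^S_{jk}\big(p^S_{k,t}-p^{N_j}_{k,t}\big)$.

All stations that compute $p_t^S$ obtain the same value. To choose the weights, we idealize (5) to exact orthogonality. A **configuration** is a family of vectors $r_k$ ($k\le M$) and $q^S_k$ ($k\in S\in\mathcal S$) satisfying

$$\langle q_k^S,\;r_l-q_l^{S'}\rangle=0\qquad(k\in S,\ l\in S'\subseteq S). \tag{6}$$

These represent the errors of the expert and of the common forecasts. The team's errors are

$$e_j=q_j^{N_j}+\sum_{S,k}\omega^S_{jk}\big(q_k^S-q_k^{N_j}\big). \tag{7}$$

Define

$$\bar\rho=\max_{\text{configurations with }\|r\|_W=1}\ \min_\omega\ \|e\|_W^2 . \tag{8}$$

Taking $l=k$ and $S'=S$ in (6) gives $\|q_k^S\|\le\|r_k\|$. The Gram matrices $Z$ of the configurations in (8) therefore form a compact convex set. The choice $q^S_k=r_k$ shows that $\bar\rho\ge1$.

The objective is a quadratic form in $(1,\omega)$ whose matrix $\mathcal H(Z)$ is linear in $Z$. Its minimum over $\omega$ is at least $\rho$ exactly when $\mathcal H(Z)-\operatorname{diag}(\rho,0,\dots,0)$ is positive semidefinite. Thus (8) is a semidefinite program of size polynomial in $M$, and its maximum is attained.

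**Theorem 2:** For every network, $\Gamma$ and $\epsilon>0$, there are weights $\omega$ and a constant $c$ such that, for all $d$, $T$, data and $\theta\in\Theta$, Algorithm 1 satisfies

$$\hat L_T\le(\bar\rho+\epsilon)L_T(\theta)+c\,d\ln(1+T). \tag{9}$$

*Proof:* The objective in (8) is linear in $Z$ and convex in $\omega$. By the minimax theorem [15], some fixed $\omega$ gives $\|e\|_W^2\le(\bar\rho+\epsilon/2)\|r\|_W^2$ for all configurations.

For an arbitrary Gram matrix $Z$ of vectors $r_k,q_k^S$, let $\Phi(Z)=\|e\|_W^2-(\bar\rho+\epsilon)\|r\|_W^2$. Let $\mathcal V(Z)$ be the sum of the absolute values of the left sides of (6).

Consider the compact set where $\operatorname{tr}Z=1$. Wherever $\mathcal V=0$ we have $r\ne0$ and $\Phi<0$. By compactness, $\Phi\le-2c_1$ at all such points for some $c_1>0$. So $\mathcal V$ is bounded away from zero on the compact subset where $\Phi\ge-c_1$. By homogeneity there is $c_2$ such that, for all $Z$,

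$$\Phi(Z)\le c_2\mathcal V(Z)-c_1\operatorname{tr}Z. \tag{10}$$

Apply this to the vectors $r_k=(y_{k,t}-u_{k,t})_t$ and $q_k^S=(y_{k,t}-p^S_{k,t})_t$ in $\mathbb R^T$. Then $\|r\|_W^2=L_T(\theta)$ and $\|e\|_W^2=\hat L_T$. The entries of $r_l-q_l^{S'}$ are $p^{S'}_{l,t}-x_{l,t}^\top\theta_l$. They have the form $w^\top\psi_t$ for the forecaster of $S$, with $\|w\|^2\le2$ and $n\le dM+2M^2$. Theorem 1 gives

$$\mathcal V(Z)\le c_3\sqrt{(1+\operatorname{tr}Z)\,d\ln(1+T)},$$

where $c_3$ depends only on $M$. Substitute this in (10) and maximize over $\operatorname{tr}Z$. ∎

*Remarks:* The algorithm is deterministic and does not use $T$, so (9) also holds against adaptive opponents. We do not claim that (4) can be solved in time polynomial in $M$.

### C. Performance Bounds on Regret

We use two known results.

**Proposition 1 (Vovk–Azoury–Warmuth forecaster [16, Thm. 11.8]):** For inputs $\phi_t\in\mathbb R^n$ with $\|\phi_t\|\le X$ and targets $|z_t|\le Y$, there is an online forecaster whose square loss is at most $\sum_t(z_t-w^\top\phi_t)^2+\|w\|^2+nY^2\ln(1+TX^2/n)$ for every $w$.

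**Proposition 2 (Kantorovich inequality [17]):** If $G$ is positive definite, then $\|v\|_G^2\|v\|_{G^{-1}}^2\le K(\operatorname{cond}G)\|v\|^4$. This holds for tuples too, by tensoring $G$ with an identity.

Let $I_j$ be the set of stations incomparable with $j$. For $Y\sim\mathcal N(0,\Gamma)$, write $\Gamma_{S|S'}=\operatorname{Cov}(Y_S\mid Y_{S'})$. Let $\gamma_j$ be the largest canonical correlation between $Y_{C_j}$ and $Y_{I_j}$ given $Y_{N_j^-}$, with $\gamma_j=0$ if $I_j$ is empty.

**Theorem 3 (all networks):**

$$\max_j\frac1{1-\gamma_j^2}\ \le\ \rho^*\ \le\ \bar\rho\ \le\ K(\kappa^*)\ \le\ \prod_j\frac1{1-\gamma_j^2}. \tag{11}$$

Thus $\kappa^*=1$ exactly when $Y_{C_j}$ and $Y_{I_j}$ are independent given $Y_{N_j^-}$ for every $j$. In that case some team has regret at most

$$\operatorname{tr}(W)\big(1+dM^2\ln(1+T/d)\big). \tag{12}$$

Otherwise every team has worst-case expected regret $\Omega(T)$, already for $d=1$.

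*Proof:* The second inequality of (11) follows from Theorem 2.

*Step 1: Hide a sign.* Fix $j$ with $I=I_j$ nonempty. Let $B=N_j^-\cup I$ be the set of stations that $j$ does not reach. Take a small nonzero $\mu\in\mathbb R^M$ supported on $I$, and independent uniform signs $\sigma,s_1,s_2,\dots$. Set $y_t=s_t\mu$. The input $x_{k,t}$ is $0$ for $k\in B$ and $\sigma s_t$ otherwise.

Let $h_k=\mathbb E[s_t\hat y_{k,t}]$, assuming as we may that the expected loss is finite. A station in $B$ sees only zero inputs, so its forecast is independent of $s_t$. A station in $C_j$ sees only zero outcomes, so reversing all the signs leaves its information unchanged. Hence $h$ vanishes on $B\cup C_j=N_j\cup I$.

The minimum of $\|z\|_W^2$ with $z_S$ fixed is $z_S^\top(\Gamma_{SS})^{-1}z_S$. By Jensen's inequality, the team's expected loss in each round is therefore at least

$$\|\mu-h\|_W^2\ge\mu_I^\top\Gamma_{I|N_j}^{-1}\mu_I .$$

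The oracle knows $\sigma$ and can optimize every coordinate outside $B$, staying in $\Theta$ when $\mu$ is small. Its loss per round is $\mu_I^\top\Gamma_{I|N_j^-}^{-1}\mu_I$. The largest ratio of these two forms is $1/(1-\gamma_j^2)$. This proves the first inequality, and linear regret when $\gamma_j>0$.

*Step 2: Bound the program.* Let $F$ attain (3) and put $G=F\Gamma F^\top$, so that $W=F^\top G^{-1}F$. Given a configuration, define $e$ by $(Fe)_i=\sum_{k\preceq i}F_{ik}q_k^{N_i}$. This has the form (7), because

$$e_j-q_j^{N_j}=\sum_{k\preceq i\preceq j}(F^{-1})_{ji}F_{ik}\big(q_k^{N_i}-q_k^{N_j}\big).$$

By (6), $\|Fe\|^2=\langle Fe,Fr\rangle\le\|Fe\|_G\|r\|_W$. Proposition 2 then gives

$$\|Fe\|_G^2\|e\|_W^2\le K(\kappa^*)\|Fe\|^4\le K(\kappa^*)\|Fe\|_G^2\|r\|_W^2,$$

which proves the third inequality.

*Step 3: Bound the condition number.* Now define $F\in\mathcal A$ by

$$(FY)_{C_j}=\Gamma_{C_j|N_j^-}^{-1/2}\big(Y_{C_j}-\mathbb E[Y_{C_j}\mid Y_{N_j^-}]\big). \tag{13}$$

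Then $G=F\Gamma F^\top$ has trace $M$. List the groups in an order consistent with $\preceq$. The blocks of $FY$ preceding $C_j$ are functions of $Y_{N_j^-\cup I_j}$. Given those blocks, the covariance of $(FY)_{C_j}$ therefore has all eigenvalues at least $1-\gamma_j^2$. Hence $\det G\ge\prod_j(1-\gamma_j^2)$.

Replace the largest and smallest eigenvalues of $G$ by their mean. This preserves the sum of the eigenvalues and multiplies their product by $K(\operatorname{cond}G)$. The AM–GM inequality gives $K(\operatorname{cond}G)\det G\le1$, which completes (11).

*Step 4: Obtain logarithmic regret.* If $\kappa^*=1$, then $W=F^\top F$ for some $F\in\mathcal A$. Apply Proposition 1 to the target $(Fy_t)_j$ with the stacked inputs of $N_j$, and call the forecast $\hat z_{j,t}$. The team can announce $\hat y_t=F^{-1}\hat z_t$, and its loss is the sum of the $M$ square losses.

For series $j$, use the comparator $w=(F_{jk}\theta_k)_{k\in N_j}$. Here $n=d|N_j|$, $X^2=|N_j|$, $\|w\|^2\le\sum_kF_{jk}^2$, and the squared targets are at most $M\sum_kF_{jk}^2$. Summing over $j$ gives (12). ∎

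*Remarks:* A one-way chain has logarithmic regret for every $\Gamma$, although its first station hears from nobody. The direction of the links matters: $1\to3\leftarrow2$ requires $\Gamma_{12}=0$, whereas $1\leftarrow3\to2$ requires $W_{12}=0$.

### D. The Exact Competitive Ratio

Sharp lower bounds must confuse all stations at once. We do this by hiding a rotation in each station's inputs.

**Lemma 1:** Let $v,r$ be tuples in $\mathbb R^n$. Let $V_j,E_j$ be subspaces, and let $P_j$ be the orthogonal projection onto $V_j$. Suppose that $r_k-v_k\in V_k$ for all $k$, and that for all $k\preceq j$,

$$V_k\subseteq V_j,\qquad v_k\in E_j,\qquad P_kE_j\subseteq E_j .$$

Then

$$\rho^*\|r\|_W^2\ge\min\{\|v-h\|_W^2:\ h_j\in E_j\cap V_j\text{ for all }j\}. \tag{14}$$

*Proof:* Scale $v$ and $r$ so that all $\|v_k\|$ and $\|v_k-r_k\|$ are at most $1$. Independently draw uniform unit vectors $g_1,g_2,\dots$ and Haar orthogonal matrices $O_1,\dots,O_M$. With $d=n$, set

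$$x_{k,t}=O_kP_kg_t,\qquad y_{k,t}=\langle v_k,g_t\rangle .$$

The expert $\theta_k=O_k(v_k-r_k)$ has errors $\langle r_k,g_t\rangle$, so its expected loss per round is $\|r\|_W^2/n$.

Fix a round $t$ with finite expected team loss, and put $h_j=n\,\mathbb E[\hat y_{j,t}g_t]$. The $L^2$ projection of $y_{j,t}-\hat y_{j,t}$ onto the linear functions of $g_t$ is $\langle v_j-h_j,g_t\rangle$. So the team's expected loss in this round is at least $\|v-h\|_W^2/n$.

Two measure-preserving changes constrain $h_j$. First, replace $g_t$ alone by $(2P_j-\mathrm{Id})g_t$. The inputs visible to $j$ are unchanged, and the outcomes of round $t$ are not yet visible. Hence $h_j=(2P_j-\mathrm{Id})h_j$, which means $h_j\in V_j$.

Second, let $R$ equal $\mathrm{Id}$ on $E_j$ and $-\mathrm{Id}$ on $E_j^\perp$. For $k\preceq j$, it fixes $v_k$ and commutes with $P_k$. Replacing every $g_s$ by $Rg_s$ and every $O_k$ by $O_kR$ therefore changes nothing that $j$ sees. Hence $h_j=Rh_j$, which means $h_j\in E_j$.

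Sum over $t$ and average (2) over the random data to obtain (14). ∎

Call a network **series–parallel** if its relation $\preceq$ can be built from strongly connected groups by two operations. A parallel composition is a disjoint union. A series composition is a disjoint union in which, additionally, every station of the first part reaches every station of the second.

**Theorem 4 (series–parallel networks):** For every series–parallel network and every $\Gamma$, $\rho^*=\bar\rho$.

*Proof:* Call two sets *nested* if one contains the other.

*Step 1: Find an intermediate set.* Let $k\preceq j$, and let $S\in\mathcal S$ satisfy $S\subseteq N_j$. We claim that some $R\in\mathcal S$ with $N_k\subseteq R\subseteq N_j$ is nested with $S$ and with every member of $\mathcal S$ that contains $N_k$.

We use induction. For a single group, take $R=N_k$. In a parallel composition, all the sets involved belong to one part. In a series composition of parts $\Omega_1,\Omega_2$ with families $\mathcal S_1,\mathcal S_2$,

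$$\mathcal S=\mathcal S_1\cup\{\Omega_1\}\cup\{\Omega_1\cup S':S'\in\mathcal S_2\}.$$

- If $j\in\Omega_1$, use the set supplied by the first part.
- If $k\in\Omega_1$ and $j\in\Omega_2$, take $R=\Omega_1$, which is nested with every member.
- If $k\in\Omega_2$ and $S\subseteq\Omega_1$, take $R=N_k$.
- Otherwise, adjoin $\Omega_1$ to the set supplied by the second part for $S\setminus\Omega_1$.

*Step 2: Choose the subspaces.* Take a configuration attaining (8). For $R\in\mathcal S$, define

$$U_R=\operatorname{span}\{q_i^S:S\supseteq R,\ i\in S\},\qquad D_R=\operatorname{span}\{q_i^S-q_i^R:i\in S\subseteq R\}. \tag{15}$$

Subtracting two instances of (6) shows that $U_R\perp D_R$. Their sum is the span of all $q_i^S$ with $S$ nested with $R$. Set

$$v_j=q_j^{N_j},\qquad V_j=U_{N_j}^\perp,\qquad E_j=U_{N_j}\oplus D_{N_j}.$$

By (6), $r_j-v_j\in V_j$. For $k\preceq j$, the definitions give $V_k\subseteq V_j$ and $v_k\in E_j$.

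*Step 3: Check invariance.* Let $k\preceq j$. The projection $P_k$ annihilates $U_{N_j}$, so it remains to consider $q=q_i^S$ with $S\subseteq N_j$. Take $R$ from Step 1. Both $q$ and $U_{N_k}$ lie in $U_R\oplus D_R$, and hence so does $P_kq$. Since $P_kq$ is orthogonal to $U_{N_k}\supseteq U_R$, it lies in $D_R\subseteq E_j$.

Lemma 1 now applies, with $E_j\cap V_j=D_{N_j}$. The tuples $v-h$ in (14) are exactly the tuples (7). Thus $\rho^*\ge\bar\rho$, and Theorem 2 gives equality. ∎

The closed form requires an optimality condition for (3). For diagonal scalings, conditions of this kind go back to Forsythe and Straus [18].

**Lemma 2:** Let $F$ attain (3), and let $G=F\Gamma F^\top$ have extreme eigenvalues $\alpha>\beta$. There are tuples $\xi,\eta$ in mutually orthogonal spaces with $\|\xi\|=\|\eta\|=1$, $G\xi=\alpha\xi$, $G\eta=\beta\eta$, and

$$\langle\xi_j,\xi_k\rangle=\langle\eta_j,\eta_k\rangle\quad\text{for all comparable }j,k. \tag{16}$$

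*Proof:* Let $Z_1,Z_2$ range over the positive semidefinite matrices of trace one supported on the $\alpha$- and $\beta$-eigenspaces, respectively. If some $Z_1-Z_2$ is orthogonal to $\mathcal A$, take $\xi,\eta$ with these Gram matrices.

Otherwise, strict separation gives $B\in\mathcal A$ with $\operatorname{tr}(BZ_1)<\operatorname{tr}(BZ_2)$ for all such pairs. Let $m_1$ be the maximum of $u^\top Bu$ over unit $\alpha$-eigenvectors, and $m_2$ its minimum over unit $\beta$-eigenvectors. Then $m_1<m_2$. As $s\downarrow0$, the extreme eigenvalues of $(\mathrm{Id}+sB)G(\mathrm{Id}+sB)^\top$ are $\alpha(1+2sm_1)+o(s)$ and $\beta(1+2sm_2)+o(s)$. This contradicts the optimality of $F$. ∎

In a **rooted forest**, each tree has all its links directed away from its root (a broadcast tree) or all directed toward it (a collection tree). A vertex may stand for a strongly connected group. The network with no links is included.

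**Theorem 5 (rooted forests):** For every rooted forest and every $\Gamma$, $\rho^*=K(\kappa^*)$.

*Proof:* By (11), only the lower bound for $\kappa^*>1$ is needed. With Lemma 2, put $a=\xi+\eta$ and $b=\xi-\eta$. Then $a_j\perp b_k$ for comparable $j,k$. Define $v,r$ by

$$Fv=a,\qquad Fr=a+\frac{\alpha-\beta}{\alpha+\beta}\,b=\frac{2(\alpha\xi+\beta\eta)}{\alpha+\beta}.$$

We have $\|v\|_W^2=1/\alpha+1/\beta$ and $\|r\|_W^2=4/(\alpha+\beta)$. Their ratio is $K(\kappa^*)$.

In a broadcast tree, set

$$V_j=\operatorname{span}\{b_i:i\preceq j\},\qquad E_j=\operatorname{span}\{a_i:i\preceq j\}.$$

Any two members of $N_j$ are comparable, so $E_j\perp V_j$. Thus $P_kE_j=\{0\}$ for $k\preceq j$, and $E_j\cap V_j=\{0\}$.

In a collection tree, set

$$V_j=\{a_i:j\preceq i\}^\perp,\qquad E_j=\operatorname{span}\{a_i:i\text{ comparable with }j\}.$$

Any two stations reached by $k$ are comparable. So $k\preceq j$ gives $V_k^\perp\subseteq E_k\subseteq E_j$, and hence $P_kE_j\subseteq E_j$. It also gives $V_k\perp a_j$ and $E_k\perp b_j$.

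In both cases the $V_j$ increase along $\preceq$, and $b_i\in V_j$ and $a_i\in E_j$ whenever $i\preceq j$. Since $F^{-1}\in\mathcal A$, all hypotheses of Lemma 1 hold.

For any $h$ admissible in (14), $(Fh)_j$ is orthogonal to $a_j$ and $b_j$. The span of these two vectors contains $(G^{-1}a)_j$. Therefore $\langle v,Wh\rangle=\langle G^{-1}a,Fh\rangle=0$, and the minimum in (14) equals $\|v\|_W^2$. ∎

*Remarks:* In Theorems 3–5, the hard data are i.i.d. once the hidden signs or rotations are fixed. The bounds therefore apply even to teams that know the data are stationary.

## III. Analytical Evaluation

### A. Separate Bayesian Regressions

With no links, $F$ is diagonal, and BRIEF-S is the natural team. It is suboptimal whenever $\Gamma$ is not diagonal, because $\kappa>K(\kappa)$ for $\kappa>1$.

**Proposition 3:** With any fixed Gaussian prior, BRIEF-S violates (2) for every $\rho\in[1,\kappa^*)$, already for $d=1$.

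*Proof:* Take $\xi,\eta$ from Lemma 2. Let $w_j$ be the unit vector along $\xi_j-\eta_j$, or zero if that difference vanishes. Since $\|\xi_j\|=\|\eta_j\|$, the map $\mathrm{Id}-2w_jw_j^\top$ sends $\xi_j$ to $\eta_j$.

Put $v=cF^{-1}\xi$ with $c>0$ small. Let $g_t$ cycle through an orthonormal basis of the ambient space $\mathbb R^n$. For a fixed integer $m\ge1$, set

$$x_{j,t}=(t/T)^m\langle w_j,g_t\rangle,\qquad y_{j,t}=\langle v_j,g_t\rangle .$$

When $w_j\ne0$,

$$\sum_{s<t}x_{j,s}y_{j,s}=\frac{t\,(t/T)^m\langle w_j,v_j\rangle}{n(m+1)}+O(1),\qquad \sum_{s<t}x_{j,s}^2=\frac{t\,(t/T)^{2m}}{n(2m+1)}+O(1).$$

The posterior mean is the quotient of these sums after the prior adds a constant to each. So for every $\epsilon>0$, uniformly over $t\ge\epsilon T$,

$$\hat y_{j,t}=\frac{2m+1}{m+1}\langle w_j,v_j\rangle\langle w_j,g_t\rangle+o(1).$$

This also holds when $w_j=0$. Let $T\to\infty$, then $\epsilon\to0$, then $m\to\infty$. The resulting lower bound on $\hat L_T/L_T(0)$ tends to $\|\eta\|_{G^{-1}}^2/\|\xi\|_{G^{-1}}^2=\kappa^*$. ∎

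*Remarks:* For two series with correlation $\gamma$, the optimal ratio is $1/(1-\gamma^2)$, while that of BRIEF-S is at least $(1+|\gamma|)/(1-|\gamma|)$. Weak correlation costs the optimal team only at second order, but costs BRIEF-S at first order.

### B. A Network Where the Closed Form Fails

**Proposition 4:** Let stations 1 and 2 each send to stations 3 and 4, and let station 5 be isolated. On this series–parallel network, some $\Gamma$ has $\rho^*<K(\kappa^*)$.

*Proof:* Write $\delta_i$ for the coordinate vectors, and use the orthonormal basis

$$\tfrac{\delta_1-\delta_2}{\sqrt2},\quad\tfrac{\delta_1+\delta_2}{\sqrt2},\quad\delta_5,\quad\tfrac{\delta_3+\delta_4}{\sqrt2},\quad\tfrac{\delta_3-\delta_4}{\sqrt2}.$$

For small $\tau>0$, let $W=\mathrm{Id}+\tau H$, where in this basis

$$H=(-1)\oplus\begin{pmatrix}1/2&1/\sqrt2&0\\1/\sqrt2&0&1/\sqrt2\\0&1/\sqrt2&-1/2\end{pmatrix}\oplus(1).$$

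Let $J=\frac14(\delta_3+\delta_4)(\delta_1+\delta_2)^\top$. In this basis, the first three columns of $H-J$ are orthonormal, and so are the last three rows of $H+J$.

*Step 1: Bound the ratio.* Given a configuration, let $S=\{1,2\}$. Take $e_k=q_k^{N_k}$ for $k=1,2,5$, and

$$e_j=q_j^{N_j}+\frac\tau4\sum_{k\in S}\big(2q_k^S-q_k^{N_k}-q_k^{N_j}\big)\qquad(j=3,4).$$

This has the form (7). Put $f=r-e$, so that $f_j\perp U_{N_j}$ in the notation of (15). Let $Q$ project onto $U_S$, and let $P=\mathrm{Id}-Q$. Since $Qe_k=q_k^S$ for $k\in S$,

$$\langle f,We\rangle=\tau\langle Pf,(H-J)Pe\rangle+\tau\langle Qf,(H+J)Qe\rangle .$$

Here $Qf_1=Qf_2=0$, and $Pe_3,Pe_4$ have norm $O(\tau)\|e\|$. Thus $|\langle f,We\rangle|\le\tau'\|f\|_W\|e\|_W$, with $\tau'=\tau+O(\tau^2)$ independent of the configuration. It follows that $\|r\|_W^2\ge(1-\tau'^2)\|e\|_W^2$, so $\rho^*\le1/(1-\tau'^2)$.

*Step 2: Rule out an equally good whitening.* Suppose that $K(\kappa^*)\le1/(1-\tau'^2)$ along a sequence $\tau\to0$. After scaling and changing row signs, some triangular $F\in\mathcal A$ with positive diagonal satisfies $\|F\Gamma F^\top-\mathrm{Id}\|\le\tau'$. Smoothness of the Cholesky factor gives $F=\mathrm{Id}+O(\tau)$. A subsequential limit $B\in\mathcal A$ of $(F-\mathrm{Id})/\tau$ then satisfies $\|H-B-B^\top\|\le1$.

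Average this contraction over the swaps $1\leftrightarrow2$ and $3\leftrightarrow4$. In our basis, the result is $H+\operatorname{diag}(\lambda,\lambda,\zeta,\lambda',\lambda')$, plus an entry $z$ in positions $(2,4)$ and $(4,2)$. Its corner entries force $\lambda\ge0\ge\lambda'$. Its middle row has norm at least one, so $\zeta=0$ and that row is orthogonal to the others. This forces both $z=-\frac12-\lambda$ and $z=\frac12-\lambda'$, a contradiction. ∎

### C. Use Case: Ten Correlated Buildings

Table I evaluates Theorem 5 for ten series with every pairwise correlation equal to $1/2$.

**TABLE I. Optimal competitive ratios for ten equally correlated series.**

| Network | $\kappa^*$ | $\rho^*$ |
|---|---|---|
| No links | 11 | $36/11\approx3.27$ |
| Two separate, fully linked groups of five | 11 | $36/11\approx3.27$ |
| Nine stations report to the tenth | 10 | $121/40\approx3.03$ |
| One station broadcasts to the other nine | $11/2$ | $169/88\approx1.92$ |
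| One-way chain | 1 | 1 |

The last row follows from Theorem 3. For the others, take $F$ from (13). The proof of Theorem 5 uses the optimality of $F$ only to obtain the tuples of Lemma 2, so it suffices to exhibit them.

In rows 1, 3 and 4, the extreme eigenvalues of $G$ come from an equicorrelation block, with size and correlation $(10,\frac12)$, $(9,\frac12)$ and $(9,\frac13)$ respectively. Its two spectral projections, normalized to trace one, have equal diagonals and serve as the Gram matrices. In row 2, $G$ has identity diagonal blocks and off-diagonal block $\frac56uu^\top$ for a unit vector $u$. The eigenvectors $(u,\pm u)/\sqrt2$ satisfy (16).

Full pooling within two groups thus leaves the worst-case ratio unchanged, while nine one-way links arranged in a chain reduce it to one.

## IV. Conclusion

A directed network can match the ICWE oracle exactly when the correlation matrix obeys the network's conditional independences. When it does not, the unavoidable loss factor is given by a semidefinite program on series–parallel networks, and by $K(\kappa^*)$ on rooted forests. A deterministic team comes arbitrarily close to this factor with a logarithmic additive term.

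For networks that are not series–parallel, we have not determined $\rho^*$ exactly. There, (11) determines $\ln\rho^*$ within a factor of $M$. Closing that gap and accounting for limited bandwidth are left for future work.
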